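\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ii}{\mathscr{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The number of states in Markov approximations of deterministic mean field type control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many states a controlled Markov chain needs to approximate, with accuracy $\eps$ on a finite time interval, a Lipschitz deterministic mean field type control system on the $d$-dimensional torus. First, we require each agent of the chain to follow the agent of the original system who uses the same control. If the velocities are spanned by $k$ Lipschitz vector fields, $2\le k\le d$, then the worst-case number of states has exact order $\eps^{-(4d+2k)/3}$. The lower bound allows the rates to depend on time and on the distribution of agents. Thus, the regular lattice with $\eps^{-2d}$ states is optimal for $k=d$ and is not optimal for $k<d$. Second, we require only that the bundles of motions be close in the Hausdorff distance. Here we consider control-affine systems without interaction, with linearly independent input fields and controls in a polytope with integer vertices, and chains whose rates do not depend on the distribution. The worst-case exponent is then $(4d-1)/3$, for every such polytope and every number of inputs from $1$ to $d$.

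\medskip\noindent\textbf{MSC:} 93A16, 93B11, 49M25, 60J27, 68Q17.
\end{abstract}

\section{Introduction}

This paper deals with finite models of first-order mean field type control systems. In such a system, a continuum of identical agents pursue a common goal, and the velocity of an agent is determined by its state, its control and the distribution of the population. Since the state of the whole system is a probability measure, any computation starts with a reduction to finitely many variables.

A classical reduction replaces the dynamics by a controlled Markov chain~\cite{KD}. Averboukh applied it to differential games~\cite{Av16} and to mean field type differential games~\cite{Av21}; see~\cite{BC} for mean field games. In~\cite{Av23} he proved that the bundles of motions of the system and of the chain are within Hausdorff distance $O(\eps)$, provided that the states form an $\eps$-net, the chain reproduces the velocities up to $\eps$, and its variance per unit time is at most $\eps^2$. His example is the upwind chain on a regular lattice with step of order $\eps^2$. On a compact set it has about $\eps^{-2d}$ states, and this is the number of ordinary differential equations in the reduced model. Merely covering the phase space takes $\eps^{-d}$ states. Our aim is to find out how many are really needed.

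The order $1/2$ of the upwind scheme is known to be sharp~\cite{DLV,SS}. This does not exclude better chains with irregular meshes, hidden variables or time-dependent rates. Finite models of control systems are also constructed in symbolic control~\cite{PGT}, and lower bounds on their size were recently obtained for systems without control~\cite{DG}. The closest lower bounds for randomized models come from the theory of streaming algorithms~\cite{BGW,AHNY}. They give the number of memory bits up to a constant factor, which leaves the power of $\eps$ undetermined. Sharp powers are known for deterministic counting~\cite{Wang}.

We study two notions of accuracy. A chain \emph{tracks} the system if an agent of the chain stays close to the agent of the system who uses the same control. The assumptions of~\cite{Av23} imply this property. Suppose that the velocities are spanned by $k$ Lipschitz vector fields, which may degenerate; the control set and the Lipschitz interaction are arbitrary. We construct a chain with
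\[O\big(\eps^{-(4d+2k)/3}\big)\]
states that tracks the system and approximates its bundles of motions (Theorem~\ref{th:upper}). For $2\le k\le d$, we prove that in the worst case no mean field Markov chain with a smaller order of states tracks the system (Theorem~\ref{th:lower}). For $k=d$ this shows that the chain of~\cite{Av23} is optimal for tracking, already for the equation $\dot x=u$. The same lower bound holds for Markov decision processes that approximate the values of all Lipschitz Bolza problems with running costs measurable in time (Corollary~\ref{cor:value}).

The second notion requires only that the \emph{bundles of motions} be close. Now the chain may use other controls, chosen with knowledge of the whole target motion. We consider systems $\dot x=f_0(x)+B(x)u$, where $B(x)$ has $k$ independent columns and $u$ lies in a polytope with integer vertices, and chains whose rates do not depend on the distribution. We prove that
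\[O\big(\eps^{-(4d-1)/3}\big)\]
states suffice (Theorem~\ref{th:bundle_upper}), and that for every such polytope there is a system for which the exponent cannot be lowered (Theorem~\ref{th:bundle_lower}). In particular, the exponent does not depend on $k$. For $d\ge2$ it exceeds $d$ even for fully actuated systems. We do not determine the exponent for bundles when the control set is an arbitrary convex body, and Theorem~\ref{th:bundle_lower} says nothing about chains whose rates depend on the distribution.

The number $4/3$ has the following origin. Freeze the vector fields on cubes of side $\ell$. The velocity transversal to the frozen fields is $O(\ell)$, so a transversal mesh size $h$ produces the variance $\ell h$. Passing from cube to cube adds $h^2/\ell$. Both terms equal $\eps^2$ when $\ell=\eps^{2/3}$ and $h=\eps^{4/3}$. For the lower bounds, we make the system compute the sum of a random walk. In the case of tracking we use, as in~\cite{BGW}, the fact that the variances forgotten at different steps add up. We then regard the forgotten variance as a source in the heat equation and apply the Calder\'on--Zygmund inequality. In the case of bundles the controller knows the future of the walk, and we use a Bellman function together with a decomposition of entropy over scales.

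Section~\ref{sect:notation} contains the notation. Sections~\ref{sect:system} and~\ref{sect:chains} describe the control system, the Markov chains and the two notions of accuracy. The upper and lower bounds for tracking are proved in Sections~\ref{sect:upper} and~\ref{sect:lower}. Those for bundles are proved in Sections~\ref{sect:bundle_upper} and~\ref{sect:bundle_lower}.

\section{General notation}\label{sect:notation}
\begin{itemize}
\item As in~\cite{Av21}, the phase space is the torus $\td\triangleq\rd/\mathbb{Z}^d$. Its metric is denoted by $\dist$. Functions on $\td$ are identified with periodic functions, and trajectories are lifted to $\rd$ when convenient.
\item $\psi:\td\to\rd$ is a fixed $1$-Lipschitz map equal to the identity on $[-1/4,1/4]^d$.
\item $\mathcal{P}(\td)$ is the set of Borel probabilities with the Wasserstein metric $W_2$. For a random variable, $\|Y\|_2\triangleq(\Ex|Y|^2)^{1/2}$.
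\item The \emph{random rounding} of a real number to $h\mathbb{Z}$ is one of its two neighbors in $h\mathbb{Z}$, chosen so that the mean is preserved. Its variance is at most $h$ times the distance from the number to $h\mathbb{Z}$. Vectors are rounded coordinatewise in a given basis.
\item $H$ is the Shannon entropy. We use Fano's inequality in the following form. Assume that, for each value of $G$, the variable $Z$ takes at most $a'$ values, and at most $a$ values outside an exceptional event of total probability $p$. Then $H(Z|G)\le\log 2+\log a+p\log a'$.
\item The letters $C$, $c$ stand for positive constants that do not depend on $\eps$ or on the chain.
\end{itemize}

\section{Deterministic mean field type control system}\label{sect:system}
The motion of each agent obeys the equation
\[\frac{d}{dt}x(t)=f(t,x(t),m(t),u(t)),\qquad t\in[0,T],\ \ u(t)\in U,\]
where $m(t)\in\mathcal{P}(\td)$ is the distribution of agents. We assume the following.
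\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $U$ is a compact metric space.
\item\label{C2} $f$ is continuous, bounded by $L$, and $L$-Lipschitz in $x$ and in $m$.
\item\label{C3} There is an $L$-Lipschitz map $B:\td\to\mathbb{R}^{d\times k}$, $k\le d$, such that $f(t,x,m,u)\in B(x)[-1,1]^k$ for all $t,x,m,u$.
\end{enumerate}
For $k=d$, condition~\ref{C3} follows from~\ref{C2}.

A relaxed control is a measurable family $\xi(\cdot|t)$ of probabilities on $U$. Let $(y,\xi)$ be a random pair consisting of an initial state and a relaxed control. By the contraction principle, there is a unique process such that
\begin{equation}\label{eq:system}
x(t)=y+\int_0^t\!\!\int_U f(r,x(r),m(r),u)\,\xi(du|r)\,dr,\qquad m(t)=\operatorname{Law}(x(t)).
\end{equation}
The \emph{bundle of motions} $\mathcal{X}(m_0)$ consists of all flows $m(\cdot)$ obtained in this way with $\operatorname{Law}(y)=m_0$. This agrees with the definition in~\cite{Av23}.

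\begin{lemma}\label{lm:stability}
Let $Y$ be an $\rd$-valued process, let $\nu(t)$ be the law of $Y(t)$ on $\td$, and let
\begin{equation}\label{eq:residual}
\Big\|Y(t)-y-\int_0^t\!\!\int_U f(r,Y(r),\nu(r),u)\,\xi(du|r)\,dr\Big\|_2\le\eps,\qquad t\in[0,T].
\end{equation}
Then the solution of~\eqref{eq:system} satisfies $W_2(\nu(t),m(t))\le\|Y(t)-x(t)\|_2\le e^{2LT}\eps$.
\end{lemma}
\begin{proof}
The first inequality is clear. It implies that $e(t)\triangleq\|Y(t)-x(t)\|_2$ satisfies $e(t)\le\eps+2L\int_0^te(r)\,dr$. Apply Gronwall's inequality.
\end{proof}

\section{Mean field Markov chains and their accuracy}\label{sect:chains}
A \emph{mean field Markov chain} consists of a finite set $\St$, a position map $\iota:\St\to\td$, and Kolmogorov matrices $Q(t,\mu,u)$, where $\mu$ is a distribution on $\St$. We assume that $Q$ is bounded, Borel in $t$ and continuous in $(\mu,u)$. No quantitative restriction is put on the rates. The chain is \emph{linear} if $Q$ does not depend on $\mu$. We denote by $\Ii(\mu)$ the image of $\mu$ under $\iota$. Several states may share a position; an arbitrarily small perturbation makes $\iota$ injective.

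Given a feedback $(\zeta_s)_{s\in\St}$ made of relaxed controls, a \emph{motion} of the chain is any solution of
\begin{equation}\label{eq:Kolmogorov}
\frac{d}{dt}\mu_{s'}(t)=\sum_{s\in\St}\mu_s(t)\int_UQ_{s,s'}(t,\mu(t),u)\,\zeta_s(du|t).
\end{equation}
The bundle $\mathcal{X}_Q(\mu_0)$ consists of the flows $\Ii(\mu(\cdot))$, where $\mu(\cdot)$ is a motion starting at $\mu_0$.

A \emph{controlled process} is an $\St$-valued process $X$ with jump intensities
\[\int_UQ_{X(t),s'}(t,\mu(t),u)\,\xi(du|t),\qquad \mu(t)=\operatorname{Law}(X(t)),\]
where $\xi$ is a random relaxed control, progressively measurable with respect to the underlying filtration. Every motion is the flow of laws of a controlled process with $\xi(\cdot|t)=\zeta_{X(t)}(\cdot|t)$. Conversely, taking expectations shows that the flow of laws of any controlled process solves~\eqref{eq:Kolmogorov} with
\begin{equation}\label{eq:projection}
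\zeta_s(\cdot|t)\triangleq\Ex\big(\xi(\cdot|t)\,\big|\,X(t)=s\big).
\end{equation}

A controlled process is \emph{open-loop} if $\xi$ is known at time $0$. In this case $X$ is, conditionally on the initial information, an ordinary Markov chain. An open-loop process exists for every law of $(X(0),\xi)$. Indeed, one applies Schauder's theorem to the map that sends a frozen flow $\mu(\cdot)$ to the flow of laws of the resulting process.

\begin{definition}
A chain \emph{tracks the system with accuracy} $\eps$ if there is a Borel map $\kappa:\td\to\St$ with the following property. For every random pair $(y,\xi)$ known at time $0$ and every open-loop process with the control $\xi$ and $X(0)=\kappa(y)$, the solution of~\eqref{eq:system} satisfies
\[\|\dist(\iota(X(t)),x(t))\|_2\le\eps,\qquad t\in[0,T].\]
\end{definition}

\begin{definition}
A chain \emph{approximates the bundles with accuracy} $\eps$ if $\iota(\St)$ is an $\eps$-net of $\td$ and, for every $\mu_0$, the Hausdorff distance between $\mathcal{X}(\Ii(\mu_0))$ and $\mathcal{X}_Q(\mu_0)$ with respect to $\sup_{t}W_2$ is at most $\eps$.
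\end{definition}

The consistency assumptions of~\cite{Av23} recalled in the introduction give~\eqref{eq:residual} with $C\eps$ on the right-hand side. Hence they imply tracking with accuracy $C\eps$.

\section{Markov chains on anisotropic lattices}\label{sect:upper}
Let $1/\ell$ be a positive integer. Put $h_i\triangleq\ell^3$ for $i\le k$ and $h_i\triangleq\ell^2$ for $i>k$. The points of $\ell\mathbb{Z}^d/\mathbb{Z}^d$ are called anchors. For each anchor $a$, choose an orthonormal basis $e^a_1,\dots,e^a_d$ whose first $k$ vectors span a subspace containing the range of $B(a)$, and put $\Lambda_a\triangleq\sum_ih_i\mathbb{Z}e^a_i$. The chain is defined as follows.
\begin{enumerate}[label=(L\arabic*)]
\item A state is a pair $(a,z)$ with $z\in\Lambda_a$ and $|z|\le2\sqrt d\,\ell$. Its position is $a+z$.
\item Let $v_i\triangleq\langle f(t,a+z,\Ii(\mu),u),e^a_i\rangle$. For each $i$, the point $z'\triangleq z+h_i\operatorname{sgn}(v_i)e^a_i$ is proposed at the rate $|v_i|/h_i$.
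\item If $|z'|\le2\sqrt d\,\ell$, the new state is $(a,z')$. Otherwise, it is $(a',z'')$, where $a'$ is an anchor nearest to $a+z'$ and $z''$ is the random rounding of $a+z'-a'$ to $\Lambda_{a'}$.
\end{enumerate}
In the last case $|z''|\le\sqrt d(\ell/2+\ell^2)\le\frac32\sqrt d\,\ell$, so the rule is well defined. If $f$ does not depend on $m$, the chain is linear.

\begin{theorem}\label{th:upper}
Assume \ref{C1}--\ref{C3} and let $\eps\in(0,1]$. For a suitable $\ell$, this chain has at most $C\eps^{-(4d+2k)/3}$ states, tracks the system with accuracy $\eps$, and approximates the bundles with accuracy $\eps$. The constant $C$ depends only on $d$, $L$ and $T$.
\end{theorem}
\begin{proof}
The number of states is at most $C\ell^{-d}\prod_i(\ell/h_i)=C\ell^{-2d-k}$. Consider any controlled process, and let $Y$ be its lifted position. Rounding preserves the mean. Hence
\[M(t)\triangleq Y(t)-Y(0)-\int_0^t\!\!\int_Uf(r,Y(r),\Ii(\mu(r)),u)\,\xi(du|r)\,dr\]
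is a martingale. By~\ref{C3}, $|v_i|\le C\ell$ for $i>k$, and so $\sum_i|v_i|h_i\le C\ell^3$. If $J$ is the number of changes of anchor, then
\[\Ex|M(T)|^2\le C\ell^3+d\ell^4\,\Ex J.\]
To estimate $J$, follow the quantity $|z|^2$. The proposals increase it at the mean rate $2\langle z,f\rangle+\sum_i|v_i|h_i\le C\ell$. A change of anchor lowers it from more than $4d\ell^2$ to at most $\frac94d\ell^2$. Therefore $\frac74d\ell^2\,\Ex J\le4d\ell^2+C\ell T$, and $\Ex|M(T)|^2\le C\ell^3$.

The positions form a $\sqrt d\,\ell^2$-net. Let $\kappa(y)$ be a state nearest to $y$. Lemma~\ref{lm:stability} gives tracking with accuracy $C\ell^{3/2}$.

Next, represent a motion of the chain by a controlled process and apply Lemma~\ref{lm:stability} with $y=Y(0)$. We obtain a motion of the system at distance at most $C\ell^{3/2}$. Conversely, let a motion in $\mathcal{X}(\Ii(\mu_0))$ be produced by $(y,\xi)$. Choose $X(0)$ with the law $\mu_0$ and $\iota(X(0))=y$, and take an open-loop process with the control $\xi$. By~\eqref{eq:projection}, its flow of laws is a motion of the chain. By Lemma~\ref{lm:stability}, this motion is within $C\ell^{3/2}$ of the given one. It remains to take $\ell$ of order $\eps^{2/3}$.
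\end{proof}

\section{Lower bound for tracking}\label{sect:lower}
For $1\le q\le d-1$, fix an odd $1$-periodic Lipschitz function $G:\mathbb{R}\to\mathbb{R}^q$ such that
\begin{equation}\label{eq:G}
|G|\le1,\qquad G\big(i/(2d)\big)=e_i,\quad i=1,\dots,q,
\end{equation}
where $e_i$ are the standard basis vectors. Notice that $G(0)=0$ and that $G$ has zero mean. In this section $q\triangleq d-k$ and $x=(y,z)\in\mathbb{T}^k\times\mathbb{T}^q$. For an integer $1/\ell$, we consider the system
\begin{equation}\label{eq:example}
\dot y=u,\qquad \dot z=u_2\,\ell\,G(y_1/\ell),\qquad u\in[-1,1]^k.
\end{equation}
It satisfies \ref{C1}--\ref{C3} with $L$ depending only on $d$. If $k=d$, the variable $z$ is absent and the system is $\dot x=u$.

\begin{theorem}\label{th:lower}
Let $2\le k\le d$ or $k=d=1$. For every sufficiently small $\eps$ there is $\ell$ such that each mean field Markov chain tracking~\eqref{eq:example} with accuracy $\eps$ has at least $c\,\eps^{-(4d+2k)/3}$ states. The constant $c$ depends only on $d$ and $T$. In particular, tracking $\dot x=u$ requires $c\,\eps^{-2d}$ states.
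\end{theorem}

The proof rests on a lemma about a finite memory that reads a Brownian motion. Let $w$ be a standard Brownian motion in $\rd$, let $n_1,\dots,n_d$ be divisors of an integer $\bar n$, and put $t_j\triangleq j/\bar n$. The $i$-th coordinate is read at the multiples of $1/n_i$. That is, the input $\omega_j\in\rd$ at step $j$ has the coordinates
\[\omega_j^i\triangleq\begin{cases}w^i(t_j)-w^i(t_j-1/n_i),& n_it_j\in\mathbb{Z},\\ 0,&\text{otherwise}.\end{cases}\]
Let $X_0,\dots,X_{\bar n}$ take values in a finite set, with $X_0$ deterministic. Assume that the law of $X_j$ given $w,X_0,\dots,X_{j-1}$ depends only on $j$, $X_{j-1}$ and $\omega_j$.

\begin{lemma}\label{lm:CZ}
There is $\eta=\eta(d)>0$ with the following property. Suppose that $\Ex|w(1)-\Phi(X_{\bar n})|\le\eta$ for some function $\Phi$. Then, for all $t$ in a subset of $[1/2,1]$ of measure at least $1/4$, every set $\St'$ with $\Pb(X_{\lfloor\bar nt\rfloor}\in\St')\ge1-\eta$ has at least $\eta\sqrt{n_1\cdots n_d}$ elements.
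\end{lemma}
\begin{proof}
Put $S_j\triangleq\omega_1+\dots+\omega_j$ and
\[a_j(X_j)\triangleq\Ex(S_j|X_j),\qquad D_j\triangleq a_{j-1}(X_{j-1})+\omega_j-a_j(X_j).\]
The inputs are independent, so $\Ex(S_{j-1}|X_{j-1},\omega_j,X_j)=a_{j-1}(X_{j-1})$. It follows that $\Ex(D_j|X_j)=0$ and that $D_j$ is orthogonal to $S_{j-1}-a_{j-1}(X_{j-1})=D_1+\dots+D_{j-1}$. The variable $Z\triangleq w(1)-a_{\bar n}(X_{\bar n})=\sum_jD_j$ satisfies $\Ex|Z|\le2\eta$ and $\Ex|Z|^3\le C$. Hence
\begin{equation}\label{eq:lost}
\sum_j\Ex|D_j|^2=\Ex|Z|^2\le C\sqrt\eta.
\end{equation}

For $t\in[t_j,t_{j+1})$, set $V(t)\triangleq a_j(X_j)+w(t)-S_j$. The unread part $w(t)-S_j$ is independent of $(\omega_l,X_l)_{l\le j}$, and its $i$-th coordinate has variance at most $1/n_i$. The process $V$ starts at $0$ and moves as a Brownian motion between the times $t_j$. Moreover, $V(t_j-)=V(t_j)+D_j$ and $\Ex(D_j|V(t_j))=0$. By Taylor's formula, for a test function $\phi$,
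\[\Ex\phi(V(t_j-))-\Ex\phi(V(t_j))=\sum_{i,l}\Ex\int_0^1(1-\theta)D^i_jD^l_j\,\partial_{il}\phi(V(t_j)+\theta D_j)\,d\theta=\sum_{i,l}\int\partial_{il}\phi\,dA_j^{il},\]
where $A_j^{il}$ is a signed measure of total variation at most $\Ex|D_j|^2$. Let $\Gamma_t$ be the density of $w(t)$. By induction on $j$, for $t\notin\{t_j\}$ the density of $V(t)$ equals
\begin{equation}\label{eq:Duhamel}
p_t=\Gamma_t-\sum_{j:\,t_j<t}\ \sum_{i,l}\partial_{il}\Gamma_{t-t_j}*A_j^{il}.
\end{equation}

We now use the weak type $(1,1)$ of parabolic singular integrals (see~\cite{FR}, or~\cite[Chapter~I, \S5]{Stein} with the parabolic distance). It states that, for $F\in C_c^\infty(\mathbb{R}^{1+d})$ and $v(t)\triangleq\int_{-\infty}^t\Gamma_{t-r}*F(r)\,dr$,
\[\big|\{(t,x):|\partial_{il}v(t,x)|>\lambda\}\big|\le C_d\,\lambda^{-1}\|F\|_{L^1},\qquad\lambda>0.\]
The inequality extends to the measure $F=\sum_j\delta_{t_j}\otimes A_j^{il}$. Indeed, after truncating and mollifying $F$, the corresponding derivatives converge at every point with $t\notin\{t_j\}$, and Fatou's lemma applies.

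Let $2\gamma$ be the minimum of $\Gamma_t(x)$ on $[1/2,1]\times[0,1]^d$. By~\eqref{eq:lost} and~\eqref{eq:Duhamel}, the subset of this box where $p_t(x)<\gamma$ has measure at most $C\sqrt\eta/\gamma$. For small $\eta$ this is at most $1/8$. Thus, for $t$ in a set of measure at least $1/4$, we have $p_t\ge\gamma$ on at least one half of $[0,1]^d$.

Fix such $t$, put $j\triangleq\lfloor\bar nt\rfloor$, and let $\St'$ be as in the statement. Choose $K$ with $d/K^2=\gamma/8$, assume that $\eta<\gamma/8$, and put
\[E\triangleq\bigcup_{s\in\St'}\Big(a_j(s)+\prod_i[-Kn_i^{-1/2},Kn_i^{-1/2}]\Big).\]
By Chebyshev's inequality, $\Pb(V(t)\notin E)<\gamma/4$. On the other hand, this probability is at least $\gamma(1/2-|E|)$. So $|E|>1/4$, which gives $|\St'|\ge\frac14(2K)^{-d}\sqrt{n_1\cdots n_d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Parameters.} Let $K$ and $A$ be large constants, fixed below. Put $D\triangleq\lceil(2q+4)/\min\{T,1/8\}\rceil$. For integers $n$ and $p$, set
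\[\ell\triangleq\frac1{Dn},\qquad\sigma_y\triangleq\frac1{DK\sqrt{np}},\qquad\sigma_z\triangleq\frac{\ell^2\sqrt n}{dK}.\]
Choose $n$ and then $p$ so that $\sigma_z\in[A^2\eps,2A^2\eps]$ and $\sigma_y\in[A\eps,2A\eps]$. This is possible for small $\eps$. The number $n$ is of order $\eps^{-2/3}$, while $np$ is of order $\eps^{-2}$. We use the inputs $\omega_j$ above with $\bar n=np$, $n_i=np$ for $i\le k$, and $n_i=n$ for $i>k$. Let $\bar\omega_j^i$ be the truncation of $\sqrt{n_i}\,\omega^i_j$ to $[-K,K]$.

\emph{Controls.} The initial point $b$ is independent of $w$ and uniform on $\rho\mathbb{Z}^d\cap[0,1/8]^d$, where $\rho$ is a constant multiple of $\sigma_z$, also fixed below. At step $j$ the agent applies the control $u_i=\bar\omega^i_j/K$, $i\le k$, for the time $\ell/p$.

If $q>0$ and $p$ divides $j$, the step ends with a loop. Let $\theta_0,\dots,\theta_q\in[b_1,b_1+\ell)$ satisfy $\theta_i\equiv i\ell/(2d)$ modulo $\ell$. Put $r_i\triangleq\ell\bar\omega_j^{k+i}/(dK)$ for $i=1,\dots,q$, and $r_0\triangleq-(r_1+\dots+r_q)$. The loop is the control that, when started from $y_1=b_1$, acts as follows. For $i=0,\dots,q$, it brings $y_1$ to $\theta_i$ and then changes $y_2$ by $r_i$. Finally, it returns $y_1$ to $b_1$. Each of these $2q+3$ moves takes the time $\ell$. The loop leaves $y$ unchanged. If it actually starts from $y_1=b_1+\Delta$, then by~\eqref{eq:G} it changes $z$ by $\ell(r_1,\dots,r_q)+O(\ell|\Delta|)$.

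After the last step the control is zero. All steps together take the time $(2q+4)n\ell\le\min\{T,1/8\}$. Therefore the trajectory $x(\cdot)$ stays in $[-1/4,1/4]^d$.

\emph{The trajectory encodes $w$.} Put $\bar S^i_j\triangleq n_i^{-1/2}\sum_{l\le j}\bar\omega^i_l$. Let $\Sigma$ be the diagonal matrix with $k$ entries $\sigma_y$ followed by $q$ entries $\sigma_z$. The position $x_j$ after step $j$ satisfies
\begin{equation}\label{eq:encode}
x_j=b+\Sigma\bar S_j+(0,R_j),\qquad\|R_j\|_2\le C\sigma_y.
\end{equation}
Indeed, the errors of the loops contribute at most $Cn\ell\sigma_y$ to $\|R_j\|_2$. Outside the loops, $u_2$ is symmetric and independent of $u_1$ and of the past. Hence the remaining increments of $z$ are martingale differences bounded by $\ell^2/p$. They contribute at most $\ell^2\sqrt{n/p}=K\ell\sigma_y\le\sigma_y$. Notice also that $\|\bar S_{\bar n}-w(1)\|_2$ depends only on $d$ and $K$ and tends to zero as $K\to\infty$.

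\emph{Counting.} Take an open-loop process $X$ for these initial points and controls. We use only that there are maps $\iota_t:\St\to\rd$ with
\begin{equation}\label{eq:L1}
\Ex|\iota_t(X(t))-x(t)|\le\eps,\qquad t\in[0,T];
\end{equation}
here $\iota_t=\psi\circ\iota$. The flow $\mu(\cdot)$ is deterministic. So, conditionally on $b$, the states $X_j$ at the ends of the steps have the Markov property required in Lemma~\ref{lm:CZ}. Let $\hat x_j$ denote the value of $\iota_t(X(t))$ at the end of step $j$.

For at least $9/10$ of the points $b$, we have $\Ex(|\hat x_{\bar n}-x_{\bar n}|\,|\,b)\le10\eps$. For these points, \eqref{eq:encode} yields
\[\Ex\big(|w(1)-\Sigma^{-1}(\hat x_{\bar n}-b)|\,\big|\,b\big)\le\|\bar S_{\bar n}-w(1)\|_2+C/A,\]
with $C$ depending only on $d$. Fix $K$ and $A$ so that the right-hand side is at most $\eta$. By Lemma~\ref{lm:CZ} and Fubini's theorem, there is one step $j$ at which the conclusion of the lemma holds for at least $9/20$ of all points $b$.

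By~\eqref{eq:encode} and~\eqref{eq:L1}, $\Ex|\hat x_j-b|\le C\sigma_z$. With $\rho\triangleq20C\sigma_z/\eta$, at least $9/10$ of the points $b$ satisfy $\Pb(|\hat x_j-b|<\rho/2\,|\,b)\ge1-\eta$. Consequently, for at least one third of the points $b$, the open ball of radius $\rho/2$ around $b$ contains the $\iota_t$-images of at least $\eta(np)^{k/2}n^{q/2}$ states, where $t$ is the end of step $j$. These balls are disjoint. Thus
\[|\St|\ge c\rho^{-d}(np)^{k/2}n^{q/2}\ge c\,\eps^{-d-k-q/3}=c\,\eps^{-(4d+2k)/3}.\qedhere\]
\end{proof}

For $k=d$, the theorem applies to every linear scheme $\dot\mu=\mu Q(t,v(t))$ for the equation $\partial_tm+\operatorname{div}(v(t)m)=0$. If such a scheme has $N$ nodes, placed arbitrarily, then its worst $W_2$-error over Dirac initial data and measurable $v:[0,T]\to[-1,1]^d$ is at least $cN^{-1/(2d)}$. The next consequence concerns dynamic programming.

\begin{corollary}\label{cor:value}
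Let $k$ be as in Theorem~\ref{th:lower}. For every sufficiently small $\eps$ there is a system~\eqref{eq:example} with the following property. Consider all costs $\int_0^Tr(t,u(t))\,dt+\phi(x(T))$, where $\phi$ is $1$-Lipschitz and $r$ is bounded, Borel and $1$-Lipschitz in $u$. Suppose that a linear chain and a map $\kappa$ are such that, for every such cost and every $b\in\td$, the minimal cost of the system started at $b$ and the minimal expected cost of the chain started at $\kappa(b)$ differ by at most $\eps$. Then the chain has at least $c\,\eps^{-(4d+2k)/3}$ states. This order is attained.
\end{corollary}
\begin{proof}
Let a control $u^0$ produce the trajectory $x^0$ from $b$. Take $r(t,u)\triangleq|u-u^0(t)|$ and $\phi(x)\triangleq-c_1\dist(x,x^0(T))$. If $c_1=c_1(d,T)$ is small, the minimal cost of the system is zero by Gronwall's inequality. Hence the chain driven by $u^0$ satisfies $\Ex\dist(\iota(X(T)),x^0(T))\le\eps/c_1$.

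Let $\iota_t(s)$ be the mean of $\psi(\iota(X(T)))$ for the chain started from $s$ at time $t$ with zero control. Apply the last estimate to the controls from the previous proof, replaced by zero after time $t$. Jensen's inequality gives~\eqref{eq:L1} with $\eps/c_1$ in place of $\eps$, and the lower bound follows. The chain of Theorem~\ref{th:upper} attains it, because both comparisons in the proof of that theorem preserve the law of the control at almost every time.
\end{proof}

\section{Markov chains on moving lattices}\label{sect:bundle_upper}
In the last two sections we consider the following systems without interaction.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $U\subset\mathbb{R}^k$, $1\le k\le d$, is a convex polytope with nonempty interior, and its set of vertices $\mathcal{V}$ lies in $\mathbb{Z}^k$.
\item\label{P2} $f(x,u)=f_0(x)+B(x)u$, where $f_0$ and $B$ are Lipschitz on $\td$ and $B(x)$ has rank $k$ for every $x$.
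\end{enumerate}
A relaxed control acts on such a system only through its mean. Constants may now depend on the system.

\begin{theorem}\label{th:bundle_upper}
Assume \ref{P1} and \ref{P2}. For every $\eps\in(0,1]$ there is a linear chain with at most $C\eps^{-(4d-1)/3}$ states that approximates the bundles with accuracy $\eps$.
\end{theorem}

The construction uses two observations. While the control is a constant vertex, the states can be carried by its flow without any rounding. When the control switches, a rounding error in the direction of the switch amounts to a shift of the switching time. So one direction of the mesh can always be coarse.

For a large integer $p$, put
\[\ell\triangleq Tp^{-2},\qquad\tau\triangleq Tp^{-3},\qquad h\triangleq Tp^{-4},\qquad t_j\triangleq j\tau.\]
The intervals $[t_j,t_{j+1}]$ are called steps. They are grouped into $p^2$ periods of $p$ steps each.

Let $1/\gamma$ be an integer, with $\gamma/\tau$ between two small positive constants. Let $\mathcal{F}$ be the set of points having one coordinate in $\gamma\mathbb{Z}$ and all the others in $p^{-4}\mathbb{Z}$. For $\sigma\in\mathcal{V}$, let $\Phi^t_\sigma$ be the flow of $f(\cdot,\sigma)$, and put $\mathcal{F}_\sigma(t)\triangleq\Phi_\sigma^t(\mathcal{F})$. The flows are uniformly bi-Lipschitz on $[0,T]$. Hence a cube of side $O(\tau)$ contains $O(p^{d-1})$ points of $\mathcal{F}_\sigma(t)$.

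\begin{lemma}\label{lm:foam}
Let $v=B(a)w$, where $a\in\td$ and $w$ is a difference of two distinct vertices. For all $x$, $\sigma$ and $t\in[0,T]$, there is a random point $x'\in\mathcal{F}_\sigma(t)$ such that
\begin{equation}\label{eq:round}
x'=x+\lambda v+\Delta,\qquad|\lambda|\le\tau/10,\quad|\Delta|\le Ch,\quad\Ex\Delta=0,
\end{equation}
where $\lambda$ and $\Delta$ are functions of $x'$.
\end{lemma}
\begin{proof}
By~\ref{P2}, $|v|\ge c$. The preimage under $\Phi^t_\sigma$ of any translate of the segment $\{\lambda v:|\lambda|\le\tau/10\}$ is connected. If $\gamma/\tau$ is small, its diameter exceeds $\sqrt d\,\gamma$, so it contains a point with a coordinate in $\gamma\mathbb{Z}$. Therefore each such translate passes within $C_1h$ of $\mathcal{F}_\sigma(t)$.

Apply this to the translates by $x+e$, where $e$ runs over the $2d$ vectors $\pm2\sqrt d\,C_1he_i$. We obtain points $x+\lambda_ev+\Delta_e\in\mathcal{F}_\sigma(t)$ with $|\Delta_e-e|\le C_1h$. Every unit vector has a negative scalar product with some $\Delta_e$. Hence zero lies in the convex hull of these vectors, and we can choose $e$ at random with $\Ex\Delta_e=0$. Finally, replace $\lambda_e$ and $\Delta_e$ by their conditional expectations given the chosen point.
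\end{proof}

We need a second family of meshes. Anchors are now the points of $p^{-2}\mathbb{Z}^d/\mathbb{Z}^d$, each with a fixed lift. For an anchor $a$ and a difference $w$ of two distinct vertices, choose a basis $w_1,\dots,w_k$ of $\mathbb{Z}^k$, depending only on $w$, such that $w$ is a positive integer multiple of $w_1$. Complete the vectors $b_i\triangleq B(a)w_i$ by an orthonormal basis $b_{k+1},\dots,b_d$ of their orthogonal complement. These bases are uniformly well conditioned. Put
\[\Lambda_{a,w}(t)\triangleq a+tf_0(a)+\frac\tau{10}\mathbb{Z}b_1+\sum_{i\ge2}h\mathbb{Z}b_i.\]
Since $\mathcal{V}\subset\mathbb{Z}^k$ and $\tau=ph$,
\begin{equation}\label{eq:invariant}
\Lambda_{a,w}(t_j)+\tau f(a,\sigma)=\Lambda_{a,w}(t_{j+1}),\qquad\sigma\in\mathcal{V}.
\end{equation}
To round a point to this lattice, we replace its first coordinate by the nearest admissible value and round the other coordinates randomly. This also has the form~\eqref{eq:round}. If the point lies within $C\ell\tau$ of the lattice, then moreover
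\begin{equation}\label{eq:small}
|\lambda|\le C\ell\tau,\qquad\Ex|\Delta|^2\le C\ell\tau h.
\end{equation}

We first define a model in discrete time. A \emph{configuration} at time $t_j$ is of one of two kinds. A \emph{free} configuration is a pair $(\sigma,x)$ with $x\in\mathcal{F}_\sigma(t_j)$. An \emph{anchored} configuration is a triple $(a,w,x)$ with $x\in\Lambda_{a,w}(t_j)$ and $|x-a|\le C_0(\ell+t_j-s)$, where $s$ is the beginning of the current period. An action is a vertex $\sigma'$. The point $x$ is moved to $\Phi^\tau_{\sigma'}(x)$, and then one of the following rules is used.
\begin{enumerate}[label=(M\arabic*)]
\item If the configuration is free and $\sigma'=\sigma$, it stays free and no rounding is made.
\item\label{M2} If it is free and $\sigma'\ne\sigma$, we say that a switch is \emph{registered} at $t_j$. We take an anchor $a$ nearest to $x$, put $w\triangleq\sigma'-\sigma$, and round to $\Lambda_{a,w}(t_{j+1})$.
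\item\label{M3} If it is anchored, we keep $a$ and $w$ and round to $\Lambda_{a,w}(t_{j+1})$.
\item At the last step of a period, the rounding in~\ref{M2} and~\ref{M3} is replaced by the rounding to $\mathcal{F}_{\sigma'}(t_{j+1})$ from Lemma~\ref{lm:foam} with $v=B(a)w$. The configuration becomes free with the vertex $\sigma'$.
\end{enumerate}
A step moves the point by at most $C\tau$, with $C$ independent of $C_0$. So the rules are well defined when $C_0$ is large.

\begin{lemma}\label{lm:discrete}
Start the model from any configuration at time $t_0$ or $t_1$. Let $Y(t)$ be the lifted point at the last grid time not exceeding $t$, or the initial point before the start. For a control $u(\cdot)$, put
\[\mathcal{R}[u]\triangleq\sup_{t}\Big\|Y(t)-Y(0)-\int_0^tf(Y(r),u(r))\,dr\Big\|_2.\]
\begin{enumerate}[label=(\alph*)]
\item For every nonanticipative, possibly randomized, choice of actions, there is a random $U$-valued control $\hat u$ with $\mathcal{R}[\hat u]\le C\tau$.
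\item For every measurable $u:[0,T]\to U$, there is a nonanticipative choice of actions, measurable in $u$, with $\mathcal{R}[u]\le C\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A period contains at most one registered switch, and all its roundings use the same vector $B(a)w$. By~\eqref{eq:invariant}, all of them except possibly the first and the last satisfy~\eqref{eq:small}. Let $\bar\lambda$ be the sum of the numbers $\lambda$ over the period. For large $p$,
\[|\bar\lambda|\le\tau/5+Cp\ell\tau\le\tau/3.\]
The errors $\Delta$ are martingale differences. Their total variance over all periods is at most $Cp^2(h^2+p\ell\tau h)\le C\tau^2$.

Let $\bar u$ be the piecewise constant control formed by the actions. At a switch registered at a time $t_j$ after the start, $\bar u$ equals $\sigma$ on the preceding step and $\sigma'$ on the following one. Move this switch to the time $t_j-\bar\lambda$. The modified intervals are disjoint, and we obtain a $U$-valued control $\hat u$. Each modification changes $\int f(Y,\bar u)\,dr$ by $\bar\lambda B(a)w+O(\ell\tau)$. Thus it accounts for the terms $\lambda v$ of its period up to $O(\ell\tau)$. There are $T/\ell$ periods. The first period and the period in progress contribute $O(\tau)$ each, and replacing the flow within each step by its initial point contributes $O(\tau)$ in total. This proves (a).

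(b) There is a vertex-valued control $\tilde u$, constant on consecutive intervals of length $4\tau$, such that $|\int_0^t(\tilde u-u)\,dr|\le C\tau$ for all $t$. Indeed, write $u$ as a measurable convex combination of the vertices. Assign each interval to the vertex whose accumulated weight, up to the end of this interval, exceeds the time already assigned to it by the largest amount. After each assignment these excesses sum to zero and are at least $-4\tau$, so they are $O(\tau)$.

We follow $\tilde u$, but execute each of its switches one step early or one step late. For each ordered pair of vertices we keep an account $c_{\sigma\sigma'}$, initially zero. One step before a planned switch from $\sigma$ to $\sigma'$, we make a decision. If $c_{\sigma\sigma'}\le0$, we switch early and add $\tau$ to the account. Otherwise, we switch late and subtract $\tau$. If this switch is registered, we also add $\bar\lambda$ at the end of its period.

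At most two numbers $\bar\lambda$ are added to an account between its consecutive decisions. Since $|\bar\lambda|\le\tau/3$, induction gives $|c_{\sigma\sigma'}|\le2\tau$ at all decision times. For the control $\hat u$ from (a),
\[\int_0^t(\hat u-\tilde u)\,dr=\sum_{\sigma,\sigma'}c_{\sigma\sigma'}(t)\,(\sigma'-\sigma)+O(\tau)=O(\tau).\]
The path $Y$ has total variation at most $C$. Integration by parts gives $\int_0^tB(Y)(\hat u-u)\,dr=O(\tau)$, and (b) follows from (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bundle_upper}]
Divide $\td$ into $O(p^{3d})$ equal cubes with side of order $\tau$, so large that each cube contains the point of a free configuration at every time $t_j$. A cube contains at most $K=O(p^{d-1})$ configurations. For each cube and each $j$, fix a map of $\{1,\dots,K\}$ onto these configurations, together with a right inverse.

A state of the chain consists of a cube, a label in $\{1,\dots,K\}$ and a parity. Its position is the center of the cube. There are $O(p^{4d-1})$ states. Let $(\beta_\sigma)_{\sigma\in\mathcal{V}}$ be a continuous partition of unity on $U$ with $\beta_\sigma(\sigma)=1$. During $[t_j,t_{j+1})$, only the states with the parity of $j$ can jump, and they do so at the total rate $\tau^{-2}$. At a jump, the state is read as a configuration at time $t_j$, an action $\sigma'$ is drawn with probability $\beta_{\sigma'}(u)$, and one step of the discrete model is made. The result is stored with the opposite parity.

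An agent with odd initial parity waits until $t_1$. Outside an event of probability at most $p^3e^{-1/\tau}$, the agent jumps exactly once in each step from its start on. This event depends only on the jump times, which are not affected by the control, and it contributes $o(\tau^2)$ to mean square distances. Conditionally on jump times outside this event, the agent follows the discrete model, and its position is within $C\tau$ of $Y(t)$.

By Lemmas~\ref{lm:discrete}(a) and~\ref{lm:stability}, each flow in $\mathcal{X}_Q(\mu_0)$ is within $C\tau$ of $\mathcal{X}(\Ii(\mu_0))$. Conversely, let $(y,\xi)$ produce a motion in $\mathcal{X}(\Ii(\mu_0))$. Choose $X(0)$ with the law $\mu_0$ and $\iota(X(0))=y$, and use the actions of Lemma~\ref{lm:discrete}(b) for the mean of $\xi$. By~\eqref{eq:projection} and Lemma~\ref{lm:stability}, we obtain a motion of the chain within $C\tau$ of the given one. It remains to take $p$ of order $\eps^{-1/3}$.
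\end{proof}

\section{Lower bound for the Hausdorff distance between bundles}\label{sect:bundle_lower}

\begin{theorem}\label{th:bundle_lower}
For every polytope $U$ satisfying~\ref{P1} there is a system satisfying~\ref{P2} with the following property. If $\gamma<(4d-1)/3$ and $\eps$ is sufficiently small, then every linear chain that approximates the bundles with accuracy $\eps$ has at least $\eps^{-\gamma}$ states.
\end{theorem}

Lemma~\ref{lm:CZ} cannot be used here, because the feedback that imitates a trajectory may depend on its future. The next lemma makes no assumption of causality.

\begin{lemma}\label{lm:entropy}
Fix $q\ge1$, $\beta\in(0,1/8)$ and $C_*>0$. Let $S_0=0,S_1,\dots,S_n$ be a random walk with independent steps uniform on $\{-1,1\}^q$, and let $b$ be a finite-valued random variable independent of the walk. Let $X_0,\dots,X_n$ take values in a set of at most $n^{C_*}$ elements, and let $Z_j\in\mathbb{R}^q$ be a function of $(j,X_j,b)$. Assume that
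\[Z_j-S_j=Z_0+M_j+D_j,\qquad\Ex|M_n|+\Ex\sum_j|D_j-D_{j-1}|\le C_*n^{1/2-2\beta},\]
where $M$ is a martingale in some filtration and $M_0=0$. If $n\ge n_0(q,\beta,C_*)$, then
\[\max_jH(X_j|b)\ge q\,(1/2-2\beta)\log n.\]
\end{lemma}
\begin{proof}
Put $E_j\triangleq Z_j-S_j$. We use Burkholder's inequality~\cite{Burk}: the square root of the sum of squared increments of a martingale exceeds $\lambda$ with probability at most $C/\lambda$ times the $L^1$-norm of its final value. Fix a lag $\nu$, and apply this inequality to $M$ along a residue class modulo $\nu$. Together with Markov's inequality for $D$, it shows that the sum of $|E_{j+\nu}-E_j|^2$ over this class is at most $4n^{1-3\beta}$ with probability at least $1-Cn^{-\beta/2}$. Summing over the classes, we obtain, uniformly in $\nu$,
\begin{equation}\label{eq:rare}
\sum_{j\le n-\nu}\Pb\big(|E_{j+\nu}-E_j|>n^{-\beta}\sqrt\nu\big)\le Cn^{1-\beta/2}.
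\end{equation}

Let $[z]_r$ denote the cube of the grid $r\mathbb{Z}^q$ that contains $z$. Put $R\triangleq\lfloor n^{\beta/2}\rfloor$ and $K\triangleq\lceil\log n\rceil$. Let $I$ be the largest integer with $R^I\le n^{1/2-\beta}$. Then $I$ is bounded and $R^I\ge n^{1/2-3\beta/2}$. The grids with sides $R^i$ are nested, so
\begin{equation}\label{eq:scales}
H(X_j|b)\ge\sum_{i=0}^{I-1}h_j(R^i),\qquad h_j(r)\triangleq H\big([Z_j]_r\,\big|\,[Z_j]_{Rr},b\big).
\end{equation}

Fix $r=R^i$, $i<I$, and put $\nu\triangleq(Rr)^2$. Notice that $K\nu=o(n)$. For $j\le n-K\nu$ and $l=1,\dots,K$, set
\[\Theta_l\triangleq S_{j+l\nu}-S_{j+(l-1)\nu},\qquad\mathcal{G}_l\triangleq(b,X_j,\Theta_1,\dots,\Theta_{l-1}).\]
The vectors $\Theta_l$ are independent, and their atoms have probability at most $\nu^{-q/2}$. By the chain rule,
\begin{equation}\label{eq:fresh}
\sum_{l=1}^KH(\Theta_l|\mathcal{G}_l)=H(\Theta_1,\dots,\Theta_K|b,X_j)\ge Kq\log(Rr)-C_*\log n.
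\end{equation}

Put $Z\triangleq Z_{j+l\nu}$ and $p_{j,l}\triangleq\Pb(|E_{j+l\nu}-E_j|>r)$. Outside an event of probability $p_{j,l}$, the difference $Z-\Theta_l$ lies within $r$ of the point $Z_j+\Theta_1+\dots+\Theta_{l-1}$, which is a function of $\mathcal{G}_l$. In addition, $|\Theta_l|\le Rr\log n$ outside an event of probability at most $q/\log^2n$. Fano's inequality gives
\begin{align*}
H(\Theta_l\,|\,[Z]_r,\mathcal{G}_l)&\le q\log r+C+Cp_{j,l}\log n,\\
H([Z]_{Rr}\,|\,\mathcal{G}_l)&\le C\log\log n+Cp_{j,l}\log n.
\end{align*}
Since conditioning does not increase entropy,
\[\begin{split}
h_{j+l\nu}(r)&\ge H([Z]_r|\mathcal{G}_l)-H([Z]_{Rr}|\mathcal{G}_l)\\&\ge H(\Theta_l|\mathcal{G}_l)-q\log r-C\log\log n-Cp_{j,l}\log n.
\end{split}\]
For large $n$ we have $n^{-\beta}\sqrt{K\nu}\le r$. So, by~\eqref{eq:rare}, the average of $p_{j,l}$ over $j$ and $l$ tends to zero. Average the last inequality over $j$ and $l$, and use~\eqref{eq:fresh} and $h_j(r)\ge0$. We get
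\[\frac1{n+1}\sum_{j=0}^nh_j(r)\ge q\log R-o(\log n).\]
By~\eqref{eq:scales}, the average of $H(X_j|b)$ is at least $q(1/2-3\beta/2)\log n-o(\log n)$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bundle_lower}]
For $d=1$, the claim follows because the positions form an $\eps$-net. Let $q\triangleq d-1\ge1$ and write $x=(y,z)\in\mathbb{T}\times\mathbb{T}^q$.

\emph{The system.} Take an edge of $U$ with endpoints $u^0\pm w$. There are $k-1$ independent linear forms $\lambda_1,\dots,\lambda_{k-1}$, each of which attains its maximum over $U$ at all points of this edge. Let $\lambda_0$ be a linear form with $\lambda_0(w)=1$, and put $\lambda_i\triangleq0$ for $k\le i\le q$. The forms $\lambda_0,\dots,\lambda_{k-1}$ are independent.

Choose disjoint intervals $J_l\subset[0,1/8]$, $l\ge l_0$, of length at least $l^{-2}$ and with endpoints in $2^{-l}\mathbb{Z}$. With $G$ as in~\eqref{eq:G}, put $g(y)\triangleq2^{-l}G(2^ly)$ on $J_l$, and $g\triangleq0$ elsewhere on $\mathbb{T}$. The function $g$ is Lipschitz, and the system
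\[\dot y=\lambda_0(u-u^0),\qquad\dot z_i=g_i(y)+\lambda_i(u-u^0),\quad i=1,\dots,q,\]
satisfies~\ref{P2}. Every trajectory obeys $\dot z_i\le g_i(y)$. Controls on the chosen edge give $\dot z=g(y)$ and an arbitrary $\dot y\in[-1,1]$. Fix $T_0\in(0,T]$ such that trajectories starting in $[0,1/8]^d$ stay in $[-1/4,1/4]^d$ until $T_0$.

\emph{Random trajectories.} Fix a small $\beta>0$. Choose $\ell=2^{-l}$ such that $\ell^{3/2+2\beta}$ is of order $\eps$. Put $t_j\triangleq j(q+2)\ell$, and let $n$ be the largest integer with $t_n\le T_0$. Thus $n$ is of order $1/\ell$. Consider a linear chain that approximates the bundles with accuracy $\eps$. We may assume that $|\St|\le n^{4d}$, since otherwise there is nothing to prove. Write $\iota(s)=(y(s),z(s))$.

Put $\rho\triangleq\ell^{3/2}\log n$. The positions form an $\eps$-net. Hence there is a set of at least $cl^{-2}\rho^{-d}=n^{3d/2-o(1)}$ states $b$ with $\rho$-separated positions such that $[y(b),y(b)+\ell]\subset J_l$ and $z(b)\in[0,1/8]^q$. Let $b$ be uniform on this set. Let $S$ be an independent random walk as in Lemma~\ref{lm:entropy}, with steps $\omega_j$.

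We define a trajectory $x(\cdot)=(y(\cdot),z(\cdot))$ starting at $\iota(b)$ and using controls on the edge. During $[t_{j-1},t_j]$, the coordinate $y$ goes from $y(b)$ to $y(b)+\ell$ and back at unit speed. On the way, for each $i=1,\dots,q$, it stops for the time $\ell$ at a point where $g=\ell\omega^i_je_i$. Since $G$ has zero mean,
\begin{equation}\label{eq:walk}
y(t_j)=y(b),\qquad z(t_j)-z(b)=\int_0^{t_j}g(y(t))\,dt=\ell^2S_j.
\end{equation}
For each value of $(b,S)$, the flow $\delta_{x(t)}$ belongs to $\mathcal{X}(\delta_{\iota(b)})$. So there is a feedback for which the chain $X$ started at $b$ satisfies
\begin{equation}\label{eq:follow}
\Ex\big(\dist(\iota(X(t)),x(t))\,\big|\,b,S\big)\le2\eps,\qquad t\le T_0.
\end{equation}

\emph{Decoding by Bellman functions.} Let $\psi_i$ be the component of $\psi$ corresponding to $z_i$. Let $v^i(t,s)$ solve the Bellman equation
\[-\partial_tv^i(t,s)=\max_{u\in U}\sum_{s'}Q_{s,s'}(t,u)v^i(t,s')-g_i(y(s)),\qquad v^i(T_0,s)=\psi_i(\iota(s)).\]
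Under every feedback, the process
\[V^i(t)\triangleq v^i(t,X(t))-z_i(b)-\int_0^tg_i\big(y(X(r))\big)\,dr\]
is a supermartingale. It is a martingale for a measurable maximizing feedback. Thus $v^i(0,b)$ is the maximum, over the flows of the chain started at $b$, of the functional
\[m(\cdot)\mapsto\int\psi_i\,dm(T_0)-\int_0^{T_0}\!\!\int g_i\,dm(t)\,dt.\]
This functional is Lipschitz with respect to $\sup_tW_2$, and it does not exceed $z_i(b)$ on $\mathcal{X}(\delta_{\iota(b)})$. Every flow of the chain is close to this bundle. Therefore $V^i(0)\le C\eps$.

Now use the feedbacks from~\eqref{eq:follow}, and include $(b,S)$ in the initial $\sigma$-algebra. Then $\Ex(|V^i(T_0)|\,|\,b,S)\le C\eps$. The supermartingale property gives $|V^i(0)|\le C\eps$. In the Doob decomposition of $V^i$ at the times $t_0,\dots,t_n,T_0$, the monotone part therefore has mean variation at most $C\eps$, and the martingale part has $L^1$-norm at most $C\eps$. Moreover, by~\eqref{eq:follow},
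\[\Ex\int_0^{T_0}\big|g\big(y(X(t))\big)-g(y(t))\big|\,dt\le C\eps.\]
Notice that $\eps\ell^{-2}\le Cn^{1/2-2\beta}$. In view of~\eqref{eq:walk}, the assumptions of Lemma~\ref{lm:entropy} hold for
\[X_j\triangleq X(t_j),\qquad Z^i_j\triangleq\ell^{-2}\big(v^i(t_j,X_j)-z_i(b)\big).\]
Hence $H(X_j|b)\ge q(1/2-2\beta)\log n$ for some $j$.

\emph{Counting.} By~\eqref{eq:walk} and~\eqref{eq:follow}, $\Ex\dist(\iota(X_j),\iota(b))\le2\eps+\ell^2\sqrt{qn}=o(\rho)$. So $X_j$ determines $b$ with probability $1-o(1)$, and Fano's inequality gives $H(b|X_j)=o(\log n)$. Consequently,
\[\log|\St|\ge H(X_j)=H(b)-H(b|X_j)+H(X_j|b)\ge\Big(\frac{3d}2+\frac{d-1}2-2q\beta-o(1)\Big)\log n.\]
Since $\log(1/\eps)=(3/2+2\beta+o(1))\log n$ and $\beta$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\end{document}
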